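\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\x{\mathbf{x}}
\def\ee{\mathbf{e}}
\def\allone{\mathbf{1}}
\def\boldpsi{\boldsymbol{\psi}}
\def\boldpi{\boldsymbol{\pi}}

\begin{document}

\title{A Pairwise Disagreement Proof of Finite Agreement\\ in Random Adaptation Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random adaptation dynamics, each of $n$ agents repeatedly copies the state of an agent drawn from its own row of a time-varying stochastic matrix. Parasnis, Verma, Franceschetti, and Touri showed that the agents almost surely agree in finite time, from every initial condition, exactly when the chain of matrices is ergodic. Whiteley and Lee had earlier proved an equivalent theorem on perfect sampling. Both proofs rest on a correlation inequality for all $n$ agents and a partition of time into blocks. We give a short, self-contained proof that needs neither: the matrix of pairwise disagreement probabilities obeys a one-step linear inequality, and taking two limits shows that it tends to zero. The same proof covers choices that are only pairwise independent, and it bounds the time to agreement.
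\end{abstract}

\section{INTRODUCTION}

Repeated averaging is a basic model of how a group of agents pools its information~\cite{degroot}. When the weights change over time, they form a chain of stochastic matrices, and the agents approach a consensus from every initial condition precisely when this chain is \textit{ergodic}~\cite{chatterjee}.

Parasnis, Verma, Franceschetti, and Touri~\cite{pvft} use the same weights as probabilities of copying. Their main theorem~\cite[Theorem 1]{pvft} says that the chain is ergodic if and only if the resulting \textit{random adaptation} dynamics reaches exact agreement in finite time, almost surely (\textit{a.s.}). Necessity of ergodicity follows by taking expectations. The difficulty is sufficiency: ergodicity describes the law of each agent's state separately, whereas agreement concerns the joint law, and copying makes the states dependent.

We handle this dependence by following two agents for one time step. This note contributes the following.
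\begin{enumerate}[leftmargin=*]
\item \textbf{\textit{A Simpler Proof:}} We prove the theorem for arbitrary chains, initial times, and initial states. Sufficiency uses only the law of total probability, the union bound, and the fact that $\sum_k\psi_k^2\geq 1/n$ for a stochastic vector $\boldpsi\in\R^n$. The whole proof is in Section~\ref{sec:main}, and it calls on no lemma.
\item \textbf{\textit{A Weaker Hypothesis:}} The proof applies unchanged if simultaneous choices are only pairwise independent. In that setting, the key lemma of the earlier proofs is false.
\item \textbf{\textit{A Bound on the Agreement Time:}} The same calculation gives a tail bound in which the per-block constant $\epsilon^n$ of the earlier proofs is replaced by $\epsilon^2$, at the cost of a prefactor $n-1$.
\end{enumerate}

\textit{Related works:} We know of two earlier proofs for general chains. Besides that of~\cite{pvft}, there is one by Whiteley and Lee~\cite[Theorem 1]{wl}, whose criterion for the success of coupling from the past~\cite{pw} becomes the same theorem when time is reversed. Both prove sufficiency in three stages. First, they show that if a product of consecutive matrices has a column bounded below by $\epsilon$, then all $n$ agents inherit the state of the corresponding agent with probability at least $\epsilon^n$. This is the longest stage. It takes an induction over time with a sum over tuples of choices in~\cite[Lemma 1]{pvft}, and an induction over agents with conditioning on entire paths in~\cite[Lemma 1]{wl}. Second, they construct infinitely many time blocks, each having such a column. Third, they combine the blocks by independence, through the second Borel--Cantelli lemma or a product bound. Our proof has none of these stages. For necessity we keep the argument of~\cite{pvft}, which is already short.

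Our ingredients are classical. Recursions for the probability that two individuals differ, and the factor $1-1/n$, go back to Wright~\cite{wright} and Mal\'ecot~\cite{malecot} in population genetics. Such recursions are also standard for the voter model~\cite{hl}; Vendeville, Zhou, and Guedj~\cite{vzg} study them on fixed weighted digraphs in continuous time. The idea of comparing with two independent Markov chains is due to Doeblin~\cite{doeblin}, and it settles the case of a constant irreducible aperiodic matrix (see Grimmett and Holmes~\cite[Theorem 3.13 and Remark 3.2]{gh}). One can carry that argument over to time-varying chains by passing to backward coalescing walks (see Shimizu and Shiraga~\cite[Section 6]{ss} for this duality), coupling them with independent walks, and again working block by block. Inequality~\eqref{eq:many} below is an algebraic form of Doeblin's comparison. What we add is the observation that the definition of ergodicity can be inserted directly into this inequality, so that no dual process, coupling, or sequence of blocks has to be constructed.

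\textit{Notation:} We write $\N_0=\{0,1,\ldots\}$ and $[n]=\{1,\ldots,n\}$. The all-ones vector is $\allone$, the $k$th unit vector is $\ee^{(k)}$, and the identity matrix is $I$. A vector is \textit{stochastic} if its entries are non-negative and sum to one, and a square matrix is stochastic if its rows are. Entries of a matrix carry the corresponding lower-case letter, and matrices are compared entry by entry. Backward products are written $Q(t:s)=Q(t-1)\cdots Q(s)$ for $t>s$, with $Q(s:s)=I$.

\section{RANDOM ADAPTATION DYNAMICS}\label{sec:model}

We recall the model of~\cite{pvft}. Let $\{Q(t)\}_{t=0}^\infty$ be a deterministic chain of $n\times n$ stochastic matrices. At time $t$, agent $i$ draws an index $\sigma_i(t)\in[n]$ with $\Pr(\sigma_i(t)=k)=q_{ik}(t)$, and all the draws are independent. Starting from a time $t_0\in\N_0$ and a deterministic vector $\x(t_0)\in\R^n$, the agents update by $x_i(t+1)=x_{\sigma_i(t)}(t)$. In matrix form,
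\begin{equation}\label{eq:dyn}
\x(t+1)=A(t)\x(t),\qquad t\geq t_0,
\end{equation}
where row $i$ of $A(t)$ has a one in column $\sigma_i(t)$ and zeros elsewhere. Thus $A(t)$ is a binary stochastic matrix with mean $Q(t)$.

We use three properties of this model.
\begin{enumerate}[label=(\roman*)]
\item Agreement persists once reached, because $A(t)\allone=\allone$.
\item For $i\neq j$, the draws $\sigma_i(t)$ and $\sigma_j(t)$ are independent.
\item The matrices $A(0),A(1),\ldots$ are independent. In particular, the draws at time $t$ are jointly independent of $\x(t)$, and $\E[A(t:s)]=Q(t:s)$.
\end{enumerate}

\section{MAIN RESULT}\label{sec:main}

The theorem links a property of the chain to a property of the dynamics.

\begin{definition}[\textbf{Ergodicity}~\cite{chatterjee}]\label{def:erg}
We call $\{Q(t)\}_{t=0}^\infty$ ergodic if each $s\in\N_0$ admits a stochastic vector $\boldpsi(s)$ with $Q(t:s)\to\allone\boldpsi(s)^\top$ as $t\to\infty$.
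\end{definition}

\begin{definition}[\textbf{Finite Agreement}~\cite{pvft}]\label{def:agree}
The dynamics~\eqref{eq:dyn} has the finite agreement property if every initial condition $(t_0,\x(t_0))\in\N_0\times\R^n$ admits an a.s.\ finite stopping time $T\geq t_0$ and a random scalar $y$ such that, a.s., $\x(t)=y\allone$ for all $t\geq T$.
\end{definition}

By (i), Definition~\ref{def:agree} asks exactly that the stopping time
\[
T:=\inf\{t\geq t_0: x_1(t)=\cdots=x_n(t)\}
\]
be \textit{a.s.}\ finite for every initial condition; one then takes $y=x_1(T)$.

For orientation, consider Wright's case $Q(t)=\frac1n\allone\allone^\top$. Two distinct agents copy the same source with probability $1/n$, so each step shrinks the largest disagreement probability by a factor of $1-1/n$ or better. We show that any ergodic chain gains the same factor between an arbitrary time $s$ and time infinity.

\begin{theorem}[\cite{pvft,wl}]\label{thm:main}
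Ergodicity of $\{Q(t)\}_{t=0}^\infty$ is necessary and sufficient for the dynamics~\eqref{eq:dyn} to have the finite agreement property.
\end{theorem}

\subsubsection*{Proof of Sufficiency}
Fix $(t_0,\x(t_0))$. Define the matrix $D(t)$ and the numbers $m(t),L\in[0,1]$ by
\[
d_{ij}(t):=\Pr\big(x_i(t)\neq x_j(t)\big),\qquad m(t):=\max_{i,j}d_{ij}(t),\qquad L:=\limsup_{t\to\infty}m(t).
\]
For $i\neq j$, conditioning on the draws of $i$ and $j$ and using (ii) and (iii) gives
\[
d_{ij}(t+1)=\sum_{k,\ell}q_{ik}(t)\,q_{j\ell}(t)\,d_{k\ell}(t).
\]
For $i=j$, the left side is zero and the right side is non-negative. Hence $D(t+1)\leq Q(t)D(t)Q(t)^\top$. Multiplication by non-negative matrices preserves inequalities, so
\begin{equation}\label{eq:many}
D(t)\leq Q(t:s)\,D(s)\,Q(t:s)^\top\qquad\text{for all } t\geq s\geq t_0.
\end{equation}
Let $t\to\infty$ with $s$ fixed. By ergodicity, every entry on the right tends to $\boldpsi(s)^\top D(s)\boldpsi(s)$. Since $D(s)$ has zero diagonal, and $\sum_k\psi_k(s)^2\geq 1/n$ by the Cauchy--Schwarz inequality,
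\[
L\;\leq\;\sum_{k\neq\ell}\psi_k(s)\psi_\ell(s)\,d_{k\ell}(s)\;\leq\;\Big(1-\sum_k\psi_k(s)^2\Big)m(s)\;\leq\;\Big(1-\frac1n\Big)m(s).
\]
Taking the upper limit as $s\to\infty$ gives $L\leq(1-\frac1n)L$, so $L=0$. Finally, if $T>t$, then some agent disagrees with agent $1$ at time $t$, and so
\begin{equation}\label{eq:union}
\Pr(T>t)\leq(n-1)\,m(t).
\end{equation}
The right side tends to zero. Therefore $T<\infty$ \textit{a.s.}

\subsubsection*{Proof of Necessity}
Fix $t_0$. Column $k$ of $A(t:t_0)$ is the state at time $t$ of the dynamics started from $\x(t_0)=\ee^{(k)}$. By finite agreement, it \textit{a.s.}\ equals $\pi_k\allone$ for all large $t$, where $\pi_k$ is a random scalar. Thus $A(t:t_0)\to\allone\boldpi^\top$ \textit{a.s.} All entries lie in $\{0,1\}$, so (iii) and bounded convergence give
\[
Q(t:t_0)=\E[A(t:t_0)]\;\longrightarrow\;\allone\,\E[\boldpi]^\top .
\]
The vector $\boldpsi(t_0):=\E[\boldpi]$ is a limit of stochastic vectors and hence is stochastic. As $t_0$ was arbitrary, the chain is ergodic.\hfill$\square$

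\begin{remark}
The vector $\boldpi$ above is \textit{a.s.}\ binary and stochastic, so $\boldpi=\ee^{(K)}$ for a random index $K$. For any initial state, the agreed value is therefore $x_K(t_0)$, where $\Pr(K=k)=\E[\pi_k]=\psi_k(t_0)$. This recovers the law of the agreed value found in~\cite[Theorem 2]{pvft} and~\cite[Theorem 1]{wl}.
\end{remark}

\section{VARIANTS AND EXTENSIONS}

We record two by-products of the proof. Neither is needed for Theorem~\ref{thm:main}.

\subsection{Pairwise Independent Choices}

The proof never involves the joint law of three simultaneous draws, so the hypothesis on them can be relaxed.

\begin{theorem}\label{thm:pair}
Let $\{A(t)\}_{t=0}^\infty$ be independent random binary stochastic matrices, each with pairwise independent rows, and let $Q(t):=\E[A(t)]$. Then~\eqref{eq:dyn} has the finite agreement property exactly when $\{Q(t)\}_{t=0}^\infty$ is ergodic.
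\end{theorem}

\begin{proof}
Properties (i)--(iii) still hold, so the proof of Theorem~\ref{thm:main} applies word for word.
\end{proof}

\begin{example}[\textbf{Failure of the Correlation Inequality}]
Let $n=3$, and label the agents by the residues modulo $3$. Independently at each time, draw $\sigma_1(t)$ and $\sigma_2(t)$ independently and uniformly, and set $\sigma_3(t)\equiv 1-\sigma_1(t)-\sigma_2(t)$. Any two of the three draws are independent and uniform. Hence $Q(t)=\frac13\allone\allone^\top$, and Theorem~\ref{thm:pair} gives finite agreement. However, the three draws never coincide, because their sum is $1$ modulo $3$. The conclusions of~\cite[Lemma 1]{pvft} and~\cite[Lemma 1]{wl} would make them coincide with probability at least $1/27$. So these lemmas do not follow from the properties that our proof uses.
\end{example}

Property (ii) cannot simply be dropped (compare~\cite[Remark 2]{wl}). If $n\geq2$ and the $A(t)$ are independent uniformly random permutation matrices, then $Q(t)=\frac1n\allone\allone^\top$ is ergodic, but distinct initial states stay distinct forever.

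\subsection{Time to Agreement}

Using~\eqref{eq:many} at finite times gives a rate. For a stochastic matrix $P$, let $c(P):=\min_{i,j}\sum_k p_{ik}p_{jk}$ be the smallest entry of $PP^\top$.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:pair}, for every initial condition $(t_0,\x(t_0))$ and all deterministic times $t_0<t_1<\cdots<t_r$,
\[
\Pr(T>t_r)\leq(n-1)\prod_{u=1}^{r}\Big(1-c\big(Q(t_u:t_{u-1})\big)\Big).
\]
\end{theorem}

\begin{proof}
Inequalities~\eqref{eq:many} and~\eqref{eq:union} were derived without ergodicity. Let $t\geq s\geq t_0$ and $P:=Q(t:s)$. Substituting $D(s)\leq m(s)(\allone\allone^\top-I)$ into~\eqref{eq:many} and using $P\allone=\allone$ gives $D(t)\leq m(s)(\allone\allone^\top-PP^\top)$. Hence $m(t)\leq(1-c(P))\,m(s)$. Apply this to each pair of consecutive times, and conclude with $m(t_0)\leq1$ and~\eqref{eq:union}.
\end{proof}

Suppose that each $Q(t_u:t_{u-1})$ has a column bounded below by $\epsilon$, as in the earlier proofs. Then each value of $c$ is at least $\epsilon^2$, so $\Pr(T>t_r)\leq(n-1)(1-\epsilon^2)^r$, whereas those proofs give $(1-\epsilon^n)^r$. For the value $\epsilon=1/(2n)$ used in~\cite{pvft}, the number of blocks that guarantees agreement with probability $1/2$ falls from order $(2n)^n$ to order $n^2\log n$.

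\section{CONCLUSION}

We derived finite agreement from ergodicity using the single inequality $D(t+1)\leq Q(t)D(t)Q(t)^\top$. Ergodicity bounds the long-run disagreement probabilities by an average of the present ones. That average puts weight at least $1/n$ on the diagonal, where disagreement is impossible, and this forces the limit to be zero. The argument needs only pairwise independence of simultaneous choices, and its finite-time form bounds the tail of the agreement time.

\begin{thebibliography}{99}

\bibitem{degroot}
M.~H. DeGroot, ``Reaching a consensus,'' \emph{Journal of the American Statistical Association}, vol.~69, pp.~118--121, 1974.

\bibitem{chatterjee}
S.~Chatterjee and E.~Seneta, ``Towards consensus: Some convergence theorems on repeated averaging,'' \emph{Journal of Applied Probability}, vol.~14, pp.~89--97, 1977.

\bibitem{pvft}
R.~Parasnis, A.~Verma, M.~Franceschetti, and B.~Touri, ``A random adaptation perspective on distributed averaging,'' arXiv:2206.12709, 2022.

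\bibitem{wl}
N.~Whiteley and A.~Lee, ``Perfect sampling for nonhomogeneous Markov chains and hidden Markov models,'' \emph{The Annals of Applied Probability}, vol.~26, no.~5, pp.~3044--3077, 2016. Statement numbers refer to arXiv:1410.4462.

\bibitem{pw}
J.~G. Propp and D.~B. Wilson, ``Exact sampling with coupled Markov chains and applications to statistical mechanics,'' \emph{Random Structures \& Algorithms}, vol.~9, pp.~223--252, 1996.

\bibitem{wright}
S.~Wright, ``Evolution in Mendelian populations,'' \emph{Genetics}, vol.~16, pp.~97--159, 1931.

\bibitem{malecot}
G.~Mal\'ecot, \emph{Les math\'ematiques de l'h\'er\'edit\'e}. Paris: Masson, 1948.

\bibitem{hl}
R.~A. Holley and T.~M. Liggett, ``Ergodic theorems for weakly interacting infinite systems and the voter model,'' \emph{The Annals of Probability}, vol.~3, pp.~643--663, 1975.

\bibitem{vzg}
A.~Vendeville, S.~Zhou, and B.~Guedj, ``Discord in the voter model for complex networks,'' arXiv:2203.02002, 2022 (revised 2024).

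\bibitem{doeblin}
W.~Doeblin, ``Expos\'e de la th\'eorie des cha\^{\i}nes simples constantes de Markoff \`a un nombre fini d'\'etats,'' \emph{Revue Math\'ematique de l'Union Interbalkanique}, vol.~2, pp.~77--105, 1938.

\bibitem{gh}
G.~R. Grimmett and M.~Holmes, ``Coalescence in Markov chains,'' arXiv:2510.13572, 2025 (revised 2026).

\bibitem{ss}
N.~Shimizu and T.~Shiraga, ``Reversible random walks on dynamic graphs,'' arXiv:2102.08002, 2021.

\end{thebibliography}

\end{document}
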